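# Switching costs and Nash equilibrium in time-varying games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a regret guarantee alone can make players follow the Nash equilibria of a game that changes over time. Vanishing dynamic regret is not enough, even in a fixed zero-sum game. We show that it becomes enough once each player also counts an arbitrarily small cost for changing their action. If the stage games are monotone and have sublinear variation, then any policies with this guarantee play an approximate equilibrium of the current game at almost all stages. We also determine the worst-case long-run behavior of such policies in every compact family of concave games. For two players, it follows that a weighted Minty condition is necessary and sufficient for equilibrium tracking. Finally, we construct a policy that meets the guarantee from noisy gradients, without knowing the variation $V$ of the games. In monotone games, its cumulative Nash gap after $T$ stages is $\tilde{\mathcal O}(T^{3/4}+T^{5/6}V^{1/6})$.

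## 1. Introduction

Low regret is a standard that an agent can meet alone, with no model of the other agents. Nash equilibrium is a joint property, and convergence to it is usually proved by assuming that everybody runs a specified algorithm with compatible parameters. Such coordination is hard to justify in a changing environment, where the right parameters depend on a rate of change that nobody knows.

Duvocelle, Mertikopoulos, Staudigl and Vermeulen [9] asked whether players who minimize dynamic regret end up tracking the equilibria of the stage games. They obtained tracking for restarted mirror descent when the games are *strongly* monotone and a bound on the equilibrium's variation is known. They also identified the obstacle to going further: no-regret learning can cycle in zero-sum games [13]. This leaves the following question: *Is there a regret guarantee that each player can secure unilaterally and that forces equilibrium play, whichever algorithms deliver it? If so, in which games?*

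**Our contributions and prior work.** Our answer is dynamic regret plus a switching cost, which we call *net regret*. The results fall into three groups.

*Equilibrium tracking.* If every player has no net regret, actual play tracks the Nash equilibria of every slowly-varying sequence of monotone games (Theorem 7.1). This includes zero-sum games. The players may use unrelated algorithms and different costs, their feedback may be noisy, and the average variation of the games may vanish arbitrarily slowly.

The closest results are those of Zhang et al. [19] and Anagnostides et al. [2] for optimistic methods with exact gradients. We borrow their observation that the players' regrets against an equilibrium path have a nonnegative sum, which limits how much the players can move. Their movement bounds rest on the RVU inequality of Syrgkanis et al. [16]. There, one player's positive terms must be canceled by the others' negative terms, which requires smoothness and compatible step-sizes and does not survive persistent noise. Our argument uses neither this cancellation nor any update rule.

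*The exact reach of the criterion.* Crippa et al. [6] showed that dynamic benchmarks alone do not refine the set of coarse correlated equilibria. With switching costs, the relevant objects are instead correlated schemes in which every player who moves earns strictly negative regret. Theorem 7.7 shows that these schemes give the exact worst-case long-run average of every continuous statistic of play. For two players, tracking is therefore guaranteed *if and only if* the games satisfy a Minty condition with common weights (Corollary 7.8). An antecedent for one specific algorithm is the dichotomy of Anagnostides et al. [1] between Nash and strong coarse correlated equilibria.

*Learning under noise and unknown variation.* Regret with switching costs is well studied for a single agent. Daniely and Mansour [7] and Zhang et al. [18] obtained adaptive and dynamic guarantees from exact feedback. We give a policy that needs only unbiased gradients of bounded variance and that also controls movement over all time lags. It yields the rate stated in the abstract (Corollary 7.3), and a variant works from payoff observations alone (Corollary 7.5).

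To our knowledge, these are the first Nash gap guarantees for merely monotone time-varying games with noisy feedback and unknown variation. The adaptive bounds of Yan et al. [17] require strong monotonicity and exact gradients. Dong et al. [8] analyze a particular regularized bandit method in games that converge or have slowly moving equilibria. In a fixed game, our exponent agrees with the anytime $t^{-1/4}$ rate of Kim and Alacaoglu [12]. Their bound concerns the last iterate and assumes Lipschitz gradients, whereas ours is an average over stages and does not.

**Notation.** Norms are Euclidean, $\Pi$ denotes projection, and $\tilde{\mathcal O}$ hides powers of $\log T$. We measure the movement of a sequence $x=(x^t)$ by the seminorms
$$\operatorname{Var}_T(x)=\sum_{t<T}\|x^{t+1}-x^t\|,\qquad \operatorname{Osc}_T(x)=\sum_{s<t\le T}\frac{\|x^t-x^s\|}{(t-s)^{3/2}}.$$
Let $\operatorname{sq}_\tau$ be the $\pm1$ sequence that changes sign every $\tau$ stages, and let $\mathbf 1_I$ be the indicator of an interval $I$. Counting pairs at each lag $k$ and using $\sum_{k\ge1}\min\{k,n\}k^{-3/2}\le4\sqrt n$ gives
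$$\operatorname{Osc}_T(\mathbf 1_I)\le8\sqrt{|I|},\qquad \operatorname{Osc}_T(\operatorname{sq}_\tau)\le 8T/\sqrt\tau,\qquad \operatorname{Var}_T(\operatorname{sq}_\tau)\le 2T/\tau. \tag{1.1}$$

## 2. Preliminaries

**2.1. Concave games.** Each player $i\in\mathcal N=\{1,\dots,N\}$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$, and $\mathcal X=\prod_i\mathcal X_i$. A game $\mathcal G$ consists of $C^1$ payoff functions $u_i\colon\mathcal X\to\mathbb R$, each concave in $x_i$. We write $v_i=\nabla_{x_i}u_i$ and normalize units so that
$$\operatorname{diam}\mathcal X_i\le1,\qquad \|v_i(x)\|\le1,\qquad |u_i(x)-u_i(x')|\le\sum_j\|x_j-x_j'\|. \tag{2.1}$$
The distance between two games is $\operatorname{dist}(\mathcal G,\mathcal G')=\max_{i,x}\|v_i(x)-v_i'(x)\|$.

**2.2. Nash equilibrium.** The *Nash gap* of a profile $x$ is
$$\operatorname{gap}(\mathcal G,x)=\sum_i\Big[\max_{z\in\mathcal X_i}u_i(z;x_{-i})-u_i(x)\Big]\in[0,N].$$
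It vanishes exactly at Nash equilibria. Unilateral payoff differences are line integrals of $v_i$, so the gap is jointly continuous in $(\mathcal G,x)$.

**2.3. Monotonicity and the Minty condition.** A *weight vector* is a vector $w\ge0$ with $\sum_iw_i=1$. A game is *$w$-Minty* if some $p\in\mathcal X$, called a Minty point, satisfies
$$\sum_iw_i\langle v_i(x),p_i-x_i\rangle\ge0\quad\text{for all }x\in\mathcal X. \tag{2.2}$$
A game is *monotone* if $\sum_i\langle v_i(x)-v_i(x'),x_i-x_i'\rangle\le0$ for all $x,x'$. In that case, every Nash equilibrium satisfies (2.2) with equal weights. Rosen's weighted version of monotonicity [15] gives (2.2) with positive weights. Examples include convex-concave zero-sum games, zero-sum polymatrix games and games with a concave potential.

## 3. Problem setup

**3.1. The stage games.** At stage $t=1,2,\dots$, the players choose a profile $X^t$ in a game $\mathcal G^t$ satisfying (2.1). Both are measurable with respect to $\mathcal F^{t-1}$ for some filtration $(\mathcal F^t)$, so the games may depend on past play. We set
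$$V_T=\sum_{t<T}\operatorname{dist}(\mathcal G^t,\mathcal G^{t+1}),\qquad \operatorname{err}(T)=\sum_{t\le T}\operatorname{gap}(\mathcal G^t,X^t).$$
The games are *slowly-varying* if $V_T=o(T)$ almost surely. The players *track equilibrium* if $\operatorname{err}(T)=o(T)$ almost surely. Equivalently, for every $\varepsilon>0$, the profile $X^t$ is an $\varepsilon$-equilibrium of $\mathcal G^t$ outside a set of stages of density zero.

**3.2. Signals and policies.** Player $i$ observes only the $\mathcal F^t$-measurable signal $Y_i^t=v_i^t(X^t)+U_i^t$, where
$$\mathbb E[U_i^t\mid\mathcal F^{t-1}]=0,\qquad \mathbb E[\|U_i^t\|^2\mid\mathcal F^{t-1}]\le\sigma^2<\infty. \tag{3.1}$$
A *policy* chooses $X_i^t$ from the player's past signals and, possibly, private randomness. From one player's viewpoint, an *environment* is any predictable stream of gradients of norm at most $1$, observed with noise as in (3.1). The stream may react to the player's actions, including the current one.

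*Remark 1.* In strongly monotone games, it suffices that the equilibria vary slowly [9]. With noise and mere monotonicity, it does not. Take $u_1^t=-u_2^t=s^t(x_1-a)x_2$ on $[-\frac12,\frac12]^2$, with independent random signs $s^t$ and a fixed $a=\pm\frac14$. The equilibrium is always $(a,0)$. Let $Y_1^t\in\{\pm1\}$ have conditional mean $s^tX_2^t$. Player 1 then sees independent fair coins, so the law of $X_1^t$ does not depend on $a$. Player 2's expected gain from a best response is $\frac12\mathbb E|X_1^t-a|$. Hence $\mathbb E\operatorname{err}(T)\ge T/8$ for one of the two values of $a$, whatever the policies.

## 4. Regret minimization

**4.1. Net regret.** For a budget $P\ge0$ and a switching cost $\lambda_i>0$, define
$$\operatorname{DynReg}_i(T,P)=\max_{\operatorname{Var}_T(z)\le P}\ \sum_{t\le T}\langle v_i^t(X^t),z^t-X_i^t\rangle,$$
$$\operatorname{NetReg}_i(T,P)=\operatorname{DynReg}_i(T,P)+\lambda_i\operatorname{Var}_T(X_i).$$
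The maximum runs over test sequences $z$ in $\mathcal X_i$. We use linearized payoffs because a concave payoff and its linearization generate the same signal. A policy with a regret guarantee against all concave payoffs thus has the same guarantee in linearized form.

**Definition 4.1.** A policy has *no net regret* if, for some $\lambda_i>0$ and in every environment,
$$\lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\frac{\operatorname{NetReg}_i(T,\varepsilon T)}{T}\le0\quad\text{almost surely}. \tag{4.1}$$

In words, after paying for their own moves, the player does as well as every slowly-varying test sequence. The definition does not require slow movement. A player may move at every stage, provided that this pays for itself.

**Example 4.2 (Both ingredients are needed).** Let $u_1=-u_2=x_1x_2$ on $[-\frac14,\frac14]^2$, and consider the play $X_1=\operatorname{sq}_\tau/4$, $X_2=0$. The Nash gap is $1/16$ at every stage, and $\operatorname{DynReg}_1=0$. For $|z^t|\le1$ and $\operatorname{Var}_T(z)\le P$, summation by parts gives
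$$\Big|\sum_{t\le T}\operatorname{sq}_\tau^t z^t\Big|\le\min\{T,\tau(1+P)\}\le\sqrt{\tau T(1+P)}, \tag{4.2}$$
which bounds $\operatorname{DynReg}_2(T,P)$.

With $\tau=1$, both players satisfy (4.1) at zero cost, so the cost cannot be dropped. Nor can (4.1) be restricted to a single prescribed budget $P_T=o(T)$: with $\tau=\lceil\sqrt{T/(1+P_T)}\rceil$, both players have $\operatorname{NetReg}_i(T,P_T)=o(T)$.

**4.2. Two batch estimates.** The next two lemmas hold for every sequence of play. Both use batching as in Besbes et al. [3] and Duvocelle et al. [9]. For an integer $1\le\Delta\le T$, split $\{1,\dots,T\}$ into $\lfloor T/\Delta\rfloor$ consecutive *batches* with lengths in $[\Delta,2\Delta)$. A test sequence that is constant on each batch has variation at most $T/\Delta$.

**Lemma 4.3.** *If every stage game is $w$-Minty, then*
$$\sum_iw_i\operatorname{DynReg}_i(T,T/\Delta)\ge-2\Delta V_T.$$
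*If there are Minty points $p^t$ with $\max_i\operatorname{Var}_T(p_i)\le P_*$, then also $\sum_iw_i\operatorname{DynReg}_i(T,P_*)\ge0$.*

*Proof.* On a batch that starts at stage $s$, test against a Minty point of $\mathcal G^s$. By (2.2), stage $t$ contributes at least $-\operatorname{dist}(\mathcal G^t,\mathcal G^s)$ to the weighted sum. These distances add up to at most $2\Delta V_T$. For the second claim, test against $p^t$. ∎

**Lemma 4.4.** *For any sequence of concave games,*
$$\operatorname{err}(T)\le\sum_i\operatorname{DynReg}_i(T,T/\Delta)+2N\Delta V_T+6N\sum_j\min\big\{\Delta\operatorname{Var}_T(X_j),\sqrt\Delta\operatorname{Osc}_T(X_j)\big\}.$$

*Proof.* Let $b_i^s$ be a best response to $X_{-i}^s$ in $\mathcal G^s$, and put $D_{st}=\sum_j\|X_j^t-X_j^s\|$. For every $z\in\mathcal X_i$, (2.1) gives
$$u_i^t(z;X_{-i}^t)-u_i^t(b_i^s;X_{-i}^t)\le u_i^t(z;X_{-i}^s)-u_i^t(b_i^s;X_{-i}^s)+2D_{st}\le\operatorname{dist}(\mathcal G^t,\mathcal G^s)+2D_{st}.$$
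Together with concavity, this yields
$$\max_zu_i^t(z;X_{-i}^t)-u_i^t(X^t)\le\langle v_i^t(X^t),b_i^s-X_i^t\rangle+\operatorname{dist}(\mathcal G^t,\mathcal G^s)+2D_{st}. \tag{4.3}$$

In each batch $B$, choose $s\in B$ to minimize $\sum_{t\in B}D_{st}$. The minimum is at most the average over $s$, which equals
$$\sum_j\frac2{|B|}\sum_{s<t\text{ in }B}\|X_j^t-X_j^s\|.$$
The $j$-th term is at most $2\Delta$ times the variation of $X_j$ within $B$. It is also at most $2\sqrt{2\Delta}$ times the part of $\operatorname{Osc}_T(X_j)$ that comes from pairs within $B$. Now sum (4.3) over stages and players, using the chosen $b_i^s$ as the test action on each batch. ∎

## 5. Distributed learning

We now construct a policy with no net regret. Player indices are omitted in this section and the next.

The basic routine is gradient ascent with partial restarts at all dyadic scales. For $0\le\ell\le L$, a *block* of level $\ell$ is an interval $\{m2^\ell+1,\dots,(m+1)2^\ell\}\subseteq\{1,\dots,2^L\}$. Whenever a block ends, the iterate retreats slightly toward its position at the start of that block. This is a nested form of the Lookahead step of Zhang et al. [20], which Chavdarova et al. [4] applied to games.

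> **Algorithm 1** (gradient ascent with retreats)
>
> **Require:** a compact convex set of diameter at most $1$, a point $x^1$ in it, an integer $L\ge0$, and a step-size $\eta>0$. Set $\theta=1/(L+2)$.
>
> For $t=1,\dots,2^L$:
> 1. Output $x^t$ and receive a vector $y^t$.
> 2. Set $x\leftarrow\Pi(x^t+\eta y^t)$.
> 3. For each block $B$ ending at $t$, shortest first, set $x\leftarrow(1-\theta)x+\theta x^{\min B}$.
> 4. Set $x^{t+1}\leftarrow x$.

Given a cost $\lambda>0$, we charge a sequence $x$ at stage $t$ the amount
$$j^t(x)=\lambda\|x^t-x^{t-1}\|+\theta\sum_{s<t}\frac{\|x^t-x^s\|}{(t-s)^{3/2}}\le\lambda+2.$$
Only stages of the current run are counted, so the charge at the first stage is zero.

To avoid choosing $\eta$, we aggregate several copies of Algorithm 1 and bill each copy for its own movement, as in Zhang et al. [18].

> **Algorithm 2** (the policy)
>
> **Require:** a cost $\lambda>0$.
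>
> Epoch $L=0,1,\dots$ consists of the stages $2^L\le t<2^{L+1}$. At its start, set $K=L+1$ and begin the following runs of Algorithm 1, each of length $2^L$:
> - copies $x_0,\dots,x_L$ on the action set, with step-sizes $\eta_k=2^{-k}$;
> - a master $q$ on $\{q\in\mathbb R^K_+:\sum_kq_k=\frac12\}$, with step-size $2^{-L/2}$.
>
> At each stage $t$ of the epoch:
> 1. Play $X^t=\sum_k2q_k^tx_k^t$ and pass the signal $Y^t$ to every copy.
> 2. Pass $g^t/\sqrt K$ to the master, where $g_k^t=\langle Y^t,x_k^t-X^t\rangle-j^t(x_k)$.

The policy uses no information about the horizon, the noise level, the variation or the other players.

## 6. Explicit regret bounds

Let $\psi_\eta(a)=\min\{\eta a^2,a\}$ for $a\ge0$. Note that $\psi_\eta(a)\le\sqrt\eta\,a^{3/2}$. The first lemma says that the retreats pay for the routine's movement.

**Lemma 6.1.** *For every $n\le2^L$, all inputs $y^t$ and every test sequence with $\operatorname{Var}_n(z)\le P$, Algorithm 1 satisfies*
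$$\sum_{t\le n}\big[\langle y^t,z^t-x^t\rangle+j^t(x)\big]\le\frac{4(1+P)}\eta+32\eta2^L+(1+3\lambda)\sum_{t\le n}\psi_\eta(1+\|y^t\|).$$

The second lemma removes the noise. A hat on a regret means that it is computed from the signals $Y^t$ in place of the true gradients. Put $h^t=1+\|Y^t\|$, and call the signals *tame* if $\sum_{t\le T}(h^t)^{3/2}=\mathcal O(T)$.

**Lemma 6.2.** *For every policy and environment, the signals are almost surely tame. Moreover, $R=\operatorname{DynReg}-\widehat{\operatorname{DynReg}}$ satisfies*
$$\mathbb E\,R(T,P)\le(1+\sigma^2)\sqrt{T(1+P)},\qquad \limsup_{\varepsilon\to0}\limsup_{T\to\infty}\frac{R(T,\varepsilon T)}T\le0\ \text{ almost surely}.$$

Both lemmas are proved in Appendix A. They lead to the following guarantee.

**Theorem 6.3.** *Run Algorithm 2 with any $\lambda>0$.*

*(a) On every tame signal sequence, $\widehat{\operatorname{NetReg}}$ satisfies (4.1). Hence the policy has no net regret at cost $\lambda$.*

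*(b) There is a constant $C=C(\lambda,\sigma)$ such that, in every environment and for all $T$ and $P$,*
$$\mathbb E\Big[\operatorname{NetReg}(T,P)+\frac{\operatorname{Osc}_T(X)}{2+\log_2T}\Big]\le C\sqrt{T(P+\log 2T)}.$$

*Proof.* For $s<t$ in the same epoch,
$$\|X^t-X^s\|\le\sum_m2q_m^t\|x_m^t-x_m^s\|+2\sqrt K\|q^t-q^s\|.$$
Thus $j^t(X)\le\sum_m2q_m^tj^t(x_m)+2\sqrt Kj^t(q)$. By the definition of $X^t$, the sum on the right equals $-2\langle g^t,q^t\rangle$. For every $k\le L$, with $e_k$ the corresponding basis vector, we obtain
$$\langle Y^t,z^t-X^t\rangle+j^t(X)\le\big[\langle Y^t,z^t-x_k^t\rangle+j^t(x_k)\big]+2\sqrt K\big[\langle g^t/\sqrt K,\tfrac12e_k-q^t\rangle+j^t(q)\big].$$
Apply Lemma 6.1 to both brackets, noting that $1+\|g^t\|/\sqrt K\le(\lambda+3)h^t$. Let $E$ be an initial segment of epoch $L$, and let $P_E$ be the variation of $z$ on $E$. Then, for a constant $c=c(\lambda)$,
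$$\begin{aligned}\sum_{t\in E}\big[\langle Y^t,z^t-X^t\rangle+j^t(X)\big]\le{}&c\Big[\frac{1+P_E}{\eta_k}+\eta_k2^L+\sum_{t\in E}\psi_{\eta_k}(h^t)\Big]\\&+c\sqrt{L+1}\Big[2^{L/2}+\sum_{t\in E}\psi_{2^{-L/2}}(h^t)\Big].\end{aligned} \tag{6.1}$$

The charges omit movement between epochs. There are at most $\log_2T$ changes of epoch up to stage $T$. By (1.1), the pairs $s<t$ with $s$ in epoch $L$ and $t$ in a later epoch contribute at most $8\cdot2^{L/2}$ to $\operatorname{Osc}_T(X)$. Therefore
$$\lambda\operatorname{Var}_T(X)+\frac{\operatorname{Osc}_T(X)}{2+\log_2T}\le\sum_{t\le T}j^t(X)+\mathcal O(\sqrt T). \tag{6.2}$$

For (a), suppose that $\sum_{t\le T}(h^t)^{3/2}\le HT$ for all $T$. Fix $k$ and use (6.1) in all epochs $L\ge k$. Earlier epochs contribute a finite amount, and the master's terms add up to $\mathcal O(T^{3/4}\sqrt{\log T})$. Hence
$$\limsup_{T\to\infty}\widehat{\operatorname{NetReg}}(T,\varepsilon T)/T\le c\,\big(2^k\varepsilon+2^{1-k}+2^{-k/2}H\big).$$
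Let $\varepsilon\to0$ and then $k\to\infty$. Lemma 6.2 transfers the conclusion to the true gradients.

For (b), put $P_L=\min\{P,2^L-1\}$, which bounds $P_E$. In epoch $L$, choose $\eta_k$ within a factor $2$ of $\sqrt{(1+P_L)/2^L}$. Since $\mathbb E\,\psi_\eta(h^t)\le\eta(2+\sigma)^2$, the right side of (6.1), with $P_L$ in place of $P_E$, has expectation $\mathcal O(\sqrt{2^L(1+P+L)})$. Sum over epochs and use (6.2) and Lemma 6.2. ∎

## 7. Net regret and Nash equilibrium

**7.1. Tracking Nash equilibria.** We begin with the qualitative result, which assumes nothing about how the players achieve their guarantees.

**Theorem 7.1.** *Suppose that the stage games are slowly-varying and $w$-Minty for a fixed $w>0$. In particular, they may be any slowly-varying monotone games. If every player has no net regret, then $\operatorname{err}(T)=o(T)$ almost surely.*

The mechanism is as follows. A player can afford to keep moving only by strictly outperforming all slow test sequences. The Minty condition leaves no such surplus, so everybody slows down. Approximate best responses then form a slow test sequence, and each player must do as well as that sequence.

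*Proof.* Fix a sample path on which $V_T=o(T)$ and (4.1) holds for all players. By Lemma 4.3,
$$\sum_iw_i\lambda_i\operatorname{Var}_T(X_i)\le\sum_iw_i\operatorname{NetReg}_i(T,T/\Delta)+2\Delta V_T.$$
Divide by $T$, let $T\to\infty$, and then let $\Delta\to\infty$. This gives $\operatorname{Var}_T(X_i)=o(T)$ for every $i$. For each fixed $\Delta$, Lemma 4.4 now yields
$$\limsup_{T\to\infty}\frac{\operatorname{err}(T)}T\le\sum_i\limsup_{T\to\infty}\frac{\operatorname{NetReg}_i(T,T/\Delta)}T.$$
Letting $\Delta\to\infty$ completes the proof. ∎

**7.2. Tracking rates.** For $\alpha\in\{1,\frac12\}$, write $\operatorname{Mov}_1=\operatorname{Var}_T$ and $\operatorname{Mov}_{1/2}=\operatorname{Osc}_T$. We consider play that satisfies, for some $C\ge1$ and $\lambda\in(0,1]$,
$$\mathbb E\big[\operatorname{DynReg}_i(T,P)+\lambda\operatorname{Mov}_\alpha(X_i)\big]\le C\sqrt{T(1+P)}\quad\text{for all }i\text{ and }P\ge0. \tag{7.1}$$

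**Theorem 7.2.** *Let the stage games be $w$-Minty with $w>0$ and Minty points $p^t$. Suppose that $V_T\le V$ and $\max_i\operatorname{Var}_T(p_i)\le P_*$ almost surely; the choice $P_*=T$ is always allowed. Set*
$$\rho=\min\Big\{T^{-1/2}+(V/T)^{1/3},\ \sqrt{(1+P_*)/T}\Big\},\qquad \gamma=\rho^{1/(1+2\alpha)}+(V/T)^{1/3}.$$
*If (7.1) holds, then*
$$\mathbb E\operatorname{err}(T)\le\frac{28NC}{\lambda\min_iw_i}\,\gamma T.$$

*Proof.* We may assume $\gamma\le1$, so that $T^{-1/2}\le\rho\le\gamma\le1$. We first claim that
$$\lambda\sum_iw_i\,\mathbb E\operatorname{Mov}_\alpha(X_i)\le4C\rho T. \tag{7.2}$$
If $\rho$ equals the second expression in its definition, this follows from (7.1) with $P=P_*$ and the second part of Lemma 4.3. Otherwise $V\le\rho^3T$. The first part of that lemma, with $\Delta=\lfloor\rho^{-2}\rfloor$, then bounds the left side of (7.2) by $CT\sqrt{2/\Delta}+2\Delta V\le4C\rho T$.

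Now take expectations in Lemma 4.4 with $\Delta=\lfloor\gamma^{-2}\rfloor$. The first term is at most $2NC\gamma T$ by (7.1). The second is at most $2N\gamma T$, because $V\le\gamma^3T$. The third is at most $24NC\gamma T/(\lambda\min_iw_i)$, by (7.2) and the inequality $\Delta^\alpha\rho\le\gamma$. ∎

With $\alpha=1$, any algorithms with the usual $\sqrt{T(1+P)}$ guarantee under switching costs therefore achieve $\mathbb E\operatorname{err}(T)=\mathcal O(T^{5/6}+T^{8/9}V^{1/9})$. By Theorem 6.3(b), Algorithm 2 satisfies (7.1) with $\alpha=\frac12$ and $C/\lambda=\mathcal O(\log^{3/2}2T)$. This gives better exponents.

**Corollary 7.3.** *In the setting of Theorem 7.2, let every player run Algorithm 2, each with a cost of their own choosing. Then*
$$\mathbb E\operatorname{err}(T)=\tilde{\mathcal O}\Big(\min\big\{T^{3/4}+T^{5/6}V^{1/6},\ \ T^{3/4}(1+P_*)^{1/4}+T^{2/3}V^{1/3}\big\}\Big).$$
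*The hidden constants depend only on $N$, $w$, $\sigma$ and the costs.*

No better dependence on $T$ and $V$ can be deduced from (7.1).

**Proposition 7.4.** *Let $\alpha\in\{1,\frac12\}$, $0\le V\le T$ and $\rho=\max\{T^{-1/2},(V/T)^{1/3}\}$. There are zero-sum games with $V_T\le V$ and a sequence of play that satisfies (7.1) with $C=1$ and $\lambda=1/32$, for which $\operatorname{err}(T)\ge\rho^{1/(1+2\alpha)}T/16$.*

*Proof.* Put $a=\rho^{1/(1+2\alpha)}$, $\tau=\lceil a^{-2}\rceil$ and $\tau'=\lceil\rho^{-2}\rceil$. Player 1 chooses $(x_1,y_1)\in[-\frac14,\frac14]^2$, player 2 chooses $x_2\in[-\frac14,\frac14]$, and
$$u_1^t=-u_2^t=x_1x_2+\tfrac12\rho\operatorname{sq}_{\tau'}^ty_1.$$
If $\rho=T^{-1/2}$, the game does not change up to stage $T$. Otherwise $V_T\le\rho T/\tau'\le V$.

Consider the play $X_1=\frac14(a\operatorname{sq}_\tau,\operatorname{sq}_{\tau'})$ and $X_2=0$. Player 2 can gain $a/16$ at every stage. By (4.2),
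$$\operatorname{DynReg}_2(T,P)\le\sqrt{T(1+P)},\qquad \operatorname{DynReg}_1(T,P)\le\sqrt{T(1+P)}-\rho T/8.$$
Finally, (1.1) gives $\operatorname{Mov}_\alpha(X_1)\le2T(a^{1+2\alpha}+\rho^{2\alpha})\le4\rho T$. Hence (7.1) holds. ∎

Gradient signals can also be replaced by one-point estimates in the style of Flaxman et al. [10].

**Corollary 7.5.** *Suppose that players observe only their realized payoffs. There are policies for which $\mathbb E\operatorname{err}(T)=o(T)$ in every sequence of monotone games with $|u_i^t|\le1$ and $V_T\le cT^{1-\varepsilon}$. The policies do not depend on the constants $c,\varepsilon>0$.*

*Proof.* Work in the affine hull of each $\mathcal X_i$. Player $i$ fixes a smooth density $\varphi_i$ with finite Fisher information, supported in the interior of $\mathcal X_i$. Let $\delta_t=1/(2+\lfloor\log_2t\rfloor)$. The player draws $\xi_i^t\sim\varphi_i$ independently and plays $\tilde X_i^t=(1-\delta_t)X_i^t+\delta_t\xi_i^t$. Here $X_i^t$ is produced by Algorithm 2 from the signals
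$$Y_i^t=-u_i^t(\tilde X^t)\nabla\log\varphi_i(\xi_i^t).$$
These have bounded conditional second moments. Integration by parts shows that they are unbiased gradients at $X^t$ for the game $\tilde{\mathcal G}^t$ with payoffs
$$\tilde u_i^t(x)=\frac{\delta_t}{1-\delta_t}\,\mathbb E_\xi\,u_i^t\big((1-\delta_t)x+\delta_t\xi\big).$$
The games $\tilde{\mathcal G}^t$ are monotone, satisfy (2.1), and have variation at most $V_T+\log_2T$. By (2.1),
$$\operatorname{gap}(\mathcal G^t,\tilde X^t)\le\delta_t^{-1}\operatorname{gap}(\tilde{\mathcal G}^t,X^t)+4N^2\delta_t.$$
Sum over $t$ and apply Corollary 7.3 to the games $\tilde{\mathcal G}^t$. ∎

**7.3. Long-run behavior in general games.** We now drop the Minty condition. Let $\mathcal C$ be a family of concave games that is compact under $\operatorname{dist}$, for instance a single game. For $\mathcal G\in\mathcal C$ and a probability measure $\mu$ on $\mathcal X$, let
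$$r_i(\mathcal G,\mu)=\max_{z\in\mathcal X_i}\int\langle v_i(x),z-x_i\rangle\,d\mu(x).$$
In the mixed extension of a finite game, the inequalities $r_i\le0$ say that $\mu$ induces a coarse correlated equilibrium.

**Definition 7.6.** A *scheme* is a finite list $(\pi_k,\mathcal G_k,\mu_k)$ with $\mathcal G_k\in\mathcal C$, $\pi_k>0$ and $\sum_k\pi_k=1$. Its *regret vector* is $\kappa=\sum_k\pi_kr(\mathcal G_k,\mu_k)$. The scheme is *self-financing* if there is a possibly empty set $S\subseteq\mathcal N$ such that:

1. for $i\in S$, we have $\kappa_i<0$;
2. for $i\notin S$, we have $\kappa_i\le0$, and the $i$-th marginal of each $\mu_k$ is a point mass.

For a continuous $f\colon\mathcal C\times\mathcal X\to\mathbb R$, the *value* of the scheme is $\sum_k\pi_k\int f(\mathcal G_k,x)\,d\mu_k(x)$. Let $\Gamma(f)$ be the supremum of the values of all self-financing schemes.

**Theorem 7.7.** *Fix $\mathcal C$, $f$ and any costs $\lambda_i>0$.*

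*(a) If the stage games lie in $\mathcal C$ and are slowly-varying, and all players have no net regret, then*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}f(\mathcal G^t,X^t)\le\Gamma(f)\quad\text{almost surely}.$$

*(b) For every self-financing scheme, there are stage games in $\mathcal C$ with $V_T=\mathcal O(\sqrt T)$ and policies with no net regret at the given costs such that, with exact signals, this average converges to the value of the scheme.*

Thus $\Gamma(f)$ is the exact worst case, and it does not depend on the size of the costs. One may take $f$ to be the Nash gap or, in a fixed game, the social cost.

*Proof of (a).* Fix a sample path on which the hypotheses hold. Pass to a sequence of horizons along which the average of $f$ tends to its upper limit and $\operatorname{Var}_T(X_i)/T\to m_i$ for every $i$. Let $S=\{i:m_i>0\}$. Choose batch sizes $\Delta\le T$ that tend to infinity slowly enough that
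$$\frac\Delta T\Big(V_T+\sum_{i\notin S}\operatorname{Var}_T(X_i)\Big)\to0. \tag{7.3}$$

On each batch $B$, freeze the game and the actions of the players outside $S$ at their first values. Let $\mathcal G_B$ be the frozen game, and let $\mu_B$ be the empirical distribution of the modified profiles. By (7.3), the average distance between the original and modified pairs $(\mathcal G^t,X^t)$ tends to zero.

The maps $f$ and $(\mathcal G,x,z)\mapsto\langle v_i(x),z-x_i\rangle$ are uniformly continuous, so the modification changes their averages by $o(1)$. Define
$$(\kappa^T,\phi^T)=\sum_B\frac{|B|}T\Big(r(\mathcal G_B,\mu_B),\ \int f(\mathcal G_B,x)\,d\mu_B(x)\Big).$$
Then $\phi^T$ tends to the upper limit in the statement. Testing on each batch against a maximizer in $r_i(\mathcal G_B,\mu_B)$ gives
$$\kappa_i^T\le\operatorname{DynReg}_i(T,T/\Delta)/T+o(1).$$

Let $\mathcal M_S$ be the set of probability measures whose marginals outside $S$ are point masses. It is weakly compact. The points $(\kappa^T,\phi^T)$ lie in the convex hull of a continuous image of $\mathcal C\times\mathcal M_S$ in $\mathbb R^{N+1}$, and this hull is compact. Any limit point $(\kappa,\phi)$ is therefore the regret vector and value of a scheme with all $\mu_k\in\mathcal M_S$. By (4.1), $\kappa_i+\lambda_im_i\le0$ for every $i$. So this scheme is self-financing, and $\phi\le\Gamma(f)$.

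*Proof of (b).* We first construct a script for the play and then turn it into policies.

The regret vector and the value depend on each $\mu_k$ through finitely many integrals of continuous functions. By Carathéodory's theorem, we may take $\mu_k$ to be finitely supported within its original support. List its atoms in an infinite sequence, always choosing an atom that is furthest behind its quota. The deficits sum to zero and stay at least $-1$, so they are bounded.

Choose an integer $\tau$ with $\kappa_i+\lambda_i/\tau\le0$ for all $i\in S$, and repeat each term of the sequence $\tau$ times. In the resulting sequence $\zeta_k$, each atom $x$ occurs $n\mu_k(x)+\mathcal O(1)$ times among any $n$ consecutive terms.

For $n=1,2,\dots$ and each $k$ in turn, the script has a *phase* in which the game is $\mathcal G_k$ and the play consists of the first $\lceil n\pi_k\rceil$ terms of $\zeta_k$. Up to stage $T$ there are $\mathcal O(\sqrt T)$ phases, and those of type $k$ occupy $\pi_kT+o(T)$ stages. It follows that $V_T=\mathcal O(\sqrt T)$, that the average of $f$ converges to the value of the scheme, and that
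$$\operatorname{Var}_T(X_i)\le\mathbf 1_{\{i\in S\}}T/\tau+\mathcal O(\sqrt T).$$

To check the regret, cut each phase into windows of a fixed length $\Delta$, leaving $\mathcal O(\Delta\sqrt T)$ stages over. Replace a test sequence of variation at most $\varepsilon T$ by its first value on each window. This changes its payoff by at most $\Delta\varepsilon T$. A window in a phase of type $k$ then contributes at most $\Delta r_i(\mathcal G_k,\mu_k)+c$, where $c$ does not depend on $\Delta$. Hence
$$\limsup_{T\to\infty}\frac{\operatorname{NetReg}_i(T,\varepsilon T)}T\le\kappa_i+\mathbf 1_{\{i\in S\}}\frac{\lambda_i}\tau+\frac c\Delta+\Delta\varepsilon.$$
Letting $\varepsilon\to0$ and then $\Delta\to\infty$ shows that the script satisfies (4.1).

Finally, let each player follow the script while their signals equal the scripted gradients, and start Algorithm 2 with cost $\lambda_i$ after the first discrepancy. Consider an arbitrary environment. If no discrepancy occurs, $\widehat{\operatorname{NetReg}}$ is the net regret of the script. If one occurs, Theorem 6.3(a) applies after finitely many stages. In both cases Lemma 6.2 gives (4.1), so these policies have no net regret. With exact signals in the scripted games, they reproduce the script. ∎

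**7.4. When is tracking guaranteed?** Call $\mathcal C$ *trackable* if all profiles of policies with no net regret track equilibrium in all slowly-varying sequences from $\mathcal C$. By Theorem 7.7, this holds exactly when $\Gamma(\operatorname{gap})=0$.

**Corollary 7.8.** *A compact family of two-player concave games is trackable if and only if all its games are $w$-Minty for a common weight vector $w$. For any number of players, this condition is necessary. It is sufficient if $w$ has at most one zero entry.*

*Proof.* For sufficiency, consider a self-financing scheme. Integrating (2.2) gives $\langle w,\kappa\rangle\ge0$, so $S$ contains only players of weight zero and $|S|\le1$. If all players other than $i$ play a fixed $x_{-i}$ under $\mu$, concavity gives
$$r_i(\mathcal G,\mu)\ge\max_zu_i(z;x_{-i})-\int u_i\,d\mu\ge0. \tag{7.4}$$
This excludes $S=\{i\}$. Hence $S$ is empty and every $\mu_k$ is a point mass. By (7.4) and $\kappa\le0$, each of these points is a Nash equilibrium of its game.

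For necessity, first suppose that every profile of every game in $\mathcal C$ is an equilibrium. Then no player's payoff depends on their own action, and (2.2) is trivial.

Otherwise, no scheme has $\kappa_i<0$ for all $i$. Indeed, adding a little weight on a non-equilibrium profile would give a self-financing scheme with $S=\mathcal N$ and positive gap. The convex set of all regret vectors is thus disjoint from the open negative orthant. By separation, some weight vector $w$ satisfies $\langle w,r(\mathcal G,\mu)\rangle\ge0$ for all $\mathcal G\in\mathcal C$ and all $\mu$. That is,
$$\min_\mu\max_{p\in\mathcal X}\int\sum_iw_i\langle v_i(x),p_i-x_i\rangle\,d\mu(x)\ge0.$$
The integral is continuous and affine in each of $p$ and $\mu$, and both range over compact convex sets. The minimax theorem exchanges the two operations and gives (2.2). ∎

*Remark 2.* The weights must be common to the family. On $[-\frac12,\frac12]^2$, the games $(x_1x_2,-x_1x_2)$ and $(2x_1x_2,-x_1x_2)$ have the same best responses and the same unique equilibrium. Each is trackable on its own. Adding (2.2) at $x$ and at $-x$ forces $w_1=w_2$ in the first game and $2w_1=w_2$ in the second. The pair is therefore not trackable: a player can use a surplus earned in one game to pay for non-equilibrium play in the other.

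## 8. Concluding remarks

An arbitrarily small switching cost turns dynamic regret minimization into a guarantee of equilibrium play in monotone games, and Theorem 7.7 describes what it guarantees in all other concave games.

Two limits of these results should be kept in mind. First, tracking holds outside a set of stages of density zero. Condition (4.1) is asymptotic and tolerates rare deviations, so convergence at every stage would need a stronger criterion. Second, Proposition 7.4 shows that our rates are the best ones implied by (7.1). It does not show that they are optimal among all algorithms, and faster methods are known for computing a single equilibrium of a fixed smooth game [5]. We leave open the minimax tracking rate under noise and unknown variation.

## Appendix A. Proofs of Lemmas 6.1 and 6.2

Both proofs use one inequality. Let $x,z,z'$ lie in a compact convex set of diameter at most $1$, and let $x^+=\Pi(x+\eta y)$. Then
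$$\|x-z\|^2-\|x^+-z'\|^2\ge2\eta\langle y,z-x\rangle-2\eta\psi_\eta(\|y\|)-2\|z'-z\|. \tag{A.1}$$
Indeed, the projection inequality gives $2\eta\langle y,z-x^+\rangle\le\|x-z\|^2-\|x^+-z\|^2$. Moreover, $\|x^+-x\|\le\min\{\eta\|y\|,1\}$, and replacing $z$ by $z'$ changes a squared distance by at most $2\|z'-z\|$.

*Proof of Lemma 6.1.* Set $y^t=0$ and $z^t=z^n$ for $t>n$, and consider the full run. For a block $B$, let $a_B=x^{\min B}$. Let $b_B$ and $c_B$ be the values of the variable $x$ just before and just after the retreat for $B$. Put
$$d_B=c_B-a_B=(1-\theta)(b_B-a_B),\qquad P_B=\sum_{t\in B}\|z^{t+1}-z^t\|.$$
If $B$ has left and right halves $B'$ and $B''$, then $a_{B'}=a_B$, $a_{B''}=c_{B'}$ and $b_B=c_{B''}$.

*Regret.* Let $\Phi(B)=\|a_B-z^{\min B}\|^2-\|c_B-z^{\max B+1}\|^2$. For every $z$,
$$\|c_B-z\|^2=(1-\theta)\|b_B-z\|^2+\theta\|a_B-z\|^2-\frac\theta{1-\theta}\|d_B\|^2.$$
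Taking $z=z^{\max B+1}$ gives
$$\Phi(B)\ge(1-\theta)\big[\|a_B-z^{\min B}\|^2-\|b_B-z^{\max B+1}\|^2\big]+\theta\|d_B\|^2-2\theta P_B.$$
The bracket equals $\Phi(B')+\Phi(B'')$ at positive levels. At level zero, it is bounded below by (A.1).

Unroll this recursion from the block of level $L$, where $\Phi\le1$, and divide by $(1-\theta)^{L+1}\ge1/e$. Every level-zero bracket then has coefficient $1$. The last two terms for a block of level $\ell$ have coefficient $(1-\theta)^{-\ell-1}\in[1,e]$. Since $\theta\sum_BP_B\le\theta(L+1)P\le P$, we obtain
$$\sum_{t\le n}\langle y^t,z^t-x^t\rangle+\frac\theta{2\eta}\sum_B\|d_B\|^2\le\frac{e+(2+2e)P}{2\eta}+\sum_{t\le n}\psi_\eta(\|y^t\|). \tag{A.2}$$

*Oscillation.* Descend from the block of level $L$ to the block $\{t\}$. The starting point changes only on entering a right half, and it then changes by the displacement of the corresponding left half. Thus
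$$x^t=x^1+\sum_{B:\,|B|\ge2}d_{B'}\mathbf 1_{B''}(t).$$
By (1.1), Young's inequality and $\sum_B|B|=(L+1)2^L$,
$$\theta\operatorname{Osc}_n(x)\le8\theta\sum_B\sqrt{|B|}\,\|d_B\|\le\frac\theta{2\eta}\sum_B\|d_B\|^2+32\eta2^L. \tag{A.3}$$

*Variation.* The retreat for $B$ has length $\theta\|b_B-a_B\|$. This is at most $\theta$ times the distance already traveled by the variable $x$ during $B$. Induction on the level gives
$$\operatorname{Var}_n(x)\le(1+\theta)^{L+1}\sum_{t\le n}\min\{\eta\|y^t\|,1\}\le3\sum_{t\le n}\psi_\eta(1+\|y^t\|). \tag{A.4}$$
Since $\sum_{t\le n}j^t(x)=\lambda\operatorname{Var}_n(x)+\theta\operatorname{Osc}_n(x)$, the lemma follows from (A.2)–(A.4). ∎

*Proof of Lemma 6.2.* We use the following strong law [11, Theorem 2.18]: a martingale whose increments have uniformly bounded conditional $p$-th moments, for some $p\in(1,2]$, is almost surely $o(T)$. Applying it with $p=4/3$ to the increments $(h^t)^{3/2}-\mathbb E[(h^t)^{3/2}\mid\mathcal F^{t-1}]$ proves tameness.

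Following Nemirovski et al. [14], fix $Z^1$ in the action set and define $Z^{t+1}=\Pi(Z^t-\eta U^t)$. For any test sequence,
$$\langle-U^t,z^t-X^t\rangle=\langle-U^t,z^t-Z^t\rangle+\langle U^t,X^t-Z^t\rangle.$$
Summing (A.1) along $Z$ therefore gives
$$R(T,P)\le\frac{1+P}\eta+\sum_{t\le T}\psi_\eta(\|U^t\|)+\sum_{t\le T}\langle U^t,X^t-Z^t\rangle.$$
The last sum is a martingale whose increments have conditional variance at most $\sigma^2$. Taking expectations with $\eta=\sqrt{(1+P)/T}$ proves the first bound.

Almost surely, the martingale is $o(T)$ simultaneously for all $\eta=2^{-k}$. Since $\|U^t\|\le h^t$, tameness gives
$$\limsup_{T\to\infty}R(T,\varepsilon T)/T\le2^k\varepsilon+2^{-k/2}H$$
for a finite random $H$. Let $\varepsilon\to0$ and then $k\to\infty$. ∎
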